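# Robust sizing of a storage system under weighted budgets of uncertainty: a quasi-polynomial algorithm and a conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a system built around one storage, a battery or an inventory, with convex piecewise linear operating and stock costs. In each period an adversary selects one of finitely many modes and pays its integer weight out of one or several budgets. Let $n$ be the total number of linear pieces, and suppose that the number of budget states is polynomial in $n$. We prove that the worst-case cost can be computed exactly in time $n^{O(\log^3 n)}$, times a polynomial in the length of the data. This holds both in the two-stage model and in the fully adaptive multistage model. It also holds for two-stage robust sizing with a fixed number of integer design variables. Under the Exponential Time Hypothesis, time $n^{o(\log n)}$ is impossible, even with a single weighted budget. Under this hypothesis the worst-case problems are therefore neither polynomial nor NP-hard. The proof replaces the Lagrange multiplier of the budget, which need not exist, by a sample compression scheme. Finally, we show that sliding time window constraints or nested budgets make the recourse problem NP-hard.

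## 1 Introduction

Budgets of uncertainty [5] are a standard tool in the design of energy storage and in inventory management. To evaluate a design, one must find the worst scenario allowed by the budget. Billionnet, Costa and Poirion [8] solved this recourse problem in polynomial time for a stand-alone system with one battery and a constant fuel price. Their dynamic program works because its value function has only two linear pieces. They suggested that the approach could extend to inventory problems, and they examined constraints linking consecutive periods.

When the cost depends on the stock level, as it does in inventory problems, each step of the dynamic program may a priori double the number of pieces. The robust inventory model of [6] has been treated by decomposition [7] and by conservative approximations [3]. In [1], the worst scenario for a fixed plan is found in pseudo-polynomial time, and an approximation scheme is derived. Approximation schemes for multistage problems are given in [14]. Polynomial methods exist for other uncertainty sets, such as boxes [4] and some budgets on the cumulative demand [12]. To our knowledge, all published exact methods for general convex costs take pseudo-polynomial or exponential time, even when every deviation uses one unit of budget.

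In this paper we allow arbitrary convex piecewise linear costs and arbitrary nonnegative integer weights, a discrete counterpart of the knapsack uncertainty of [17]. For polynomially many budget states, we prove that the value functions have quasi-polynomially many pieces, whether or not the operator sees the future. We also prove that quasi-polynomial time is necessary under the Exponential Time Hypothesis.

The main obstacle is that, for given dual prices, the adversary solves a knapsack problem, so that no threshold describes its choice. We show that polylogarithmically many real parameters nevertheless determine this choice, period by period. For this we borrow from learning theory the one-inclusion predictor [15] and boosting [10], combined as in [2]. We also use Cassaigne's way of counting words by their special factors [9], and the halving argument behind Gusfield's bound for parametric shortest paths [13].

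Section 2 describes the system, and Section 3 states the robust models and the main results. Section 4 gives the algorithm, whose analysis is completed in Section 5. Section 6 treats the sizing problem and Section 7 other uncertainty sets. Two longer proofs are placed in annexes.

## 2 System operation

The horizon has $T$ periods. The initial stock $e_0$ is given. In period $t$ the operator chooses a net inflow $u_t$, and the stock becomes $e_t=e_{t-1}+u_t$. This stock must lie in a given closed bounded interval, on which it induces a convex piecewise linear cost $h_t(e_t)$.

The conditions in period $t$ are described by a *mode* $m$, taken from a finite numbered set $M_t$. In mode $m$ the operating cost is $c_t^m(u_t)$, where $c_t^m:\mathbb R\to\mathbb R$ is convex and piecewise linear. All data are rational. We denote by $n$ the total number of pieces of the functions $c_t^m$ and $h_t$. In particular, $n$ bounds $T$ and the total number of modes.

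There are $d$ budgets, forming a vector $\Gamma\in\mathbb N^d$. Mode $m$ has a weight $w_t^m\in\mathbb N^d$, and every period has a mode of weight $0$. The scenario set and the number of budget states are

$$\mathcal U=\Big\{(m_1,\dots,m_T):\ \sum_t w_t^{m_t}\le\Gamma\Big\},\qquad N=\prod_{i=1}^d(\Gamma_i+1).$$

We assume $n,N\ge2$. Logarithms are in base 2, and the constants in $O(\cdot)$ are absolute.

**Remark 1.** The system of [8] is obtained with $h_t=0$ between zero and the battery capacity, and with the operating cost $C^g\big(\hat d_t+\max(u,\gamma u)\big)^+$. Here $\hat d_t$ is the net demand, $C^g$ the fuel price and $\gamma$ the efficiency. The power limits can be replaced by a penalty of $C^g$ per unit in excess, since a stored unit never saves more than $C^g$. Uncertain demand, wind and sun give eight modes and $N\le(T+1)^3$.

The model also covers holding and backlogging costs and varying prices. An order placed before the demand is seen is a separate period with one mode. Weights can express, for instance, a constraint $\sum_t\delta_t^2\le\Gamma$ on integer deviations.

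## 3 The robust models

In the two-stage model, the operator learns the whole scenario before acting. The recourse problem is

$$R:\qquad \max_{m\in\mathcal U}\ \min_{u}\ \sum_{t=1}^T\big(c_t^{m_t}(u_t)+h_t(e_t)\big).$$

In the multistage model $MS$, the operator knows only $m_1,\dots,m_t$ when choosing $u_t$. Its value is $V_1(e_0,\Gamma)$, where $V_{T+1}=0$ and

$$V_t(e,k)=\max_{m:\,w_t^m\le k}\ \min_u\ \big[c_t^m(u)+h_t(e+u)+V_{t+1}(e+u,k-w_t^m)\big].$$

**Theorem 1.** *Problems $R$ and $MS$ can be solved exactly in time $(nN)^{O(\log N\,\log^2 n)}$, times a polynomial in the length of the data. The algorithm returns a worst scenario for $R$, and all the functions $V_t(\cdot,k)$ for $MS$.*

The Exponential Time Hypothesis (ETH) states that, for some $\varepsilon>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\varepsilon v})$.

**Theorem 2.** *Under ETH, neither $R$ nor $MS$ can be solved in time $T^{o(\log T)}$. This holds even if each period has two modes which differ only by the demand, each cost function has at most two pieces, the numbers have $O(\log^2T)$ bits, and either*

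*(a) there is a single weighted budget $\Gamma\le 2T$; or*

*(b) there are at most $\log T$ budgets, all equal to 1, and each deviation uses one unit of one of them.*

Theorem 2 is proved in Annex 2.

**Corollary 1.** *Fix $c\ge1$. Under ETH, problems $R$ and $MS$ restricted to $N\le n^c$ are neither solvable in polynomial time nor NP-hard.*

*Proof.* The instances built for Theorem 2 have $N\le n=O(T)$. If either problem were NP-hard, Theorem 1 would solve 3-SAT in quasi-polynomial time. □

## 4 Solving the recourse problem

The inflows are bounded because the stocks are. Let $L$ exceed the absolute values of all slopes. By changing each $c_t^m$ outside the feasible range, we may assume that its extreme slopes are $-L$ and $L$. For a *price* $\lambda\in[-L,L]$ and for $z\in\mathbb R$, define

$$\varphi_t^m(\lambda)=\min_u\,[c_t^m(u)-\lambda u],\qquad H_t(z)=\max_e\,[ze-h_t(e)].$$

In the last period, we subtract $H_T(-\lambda)$ from $\varphi_T^m(\lambda)$ and keep the same notation. All these functions are finite and piecewise linear. The $\varphi_t^m$ are concave and the $H_t$ are convex.

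Let $\operatorname{cav}$ denote the concave envelope on $[-L,L]$. For integer vectors $0\le k\le\Gamma$, put

$$A_T(\lambda,k)=\max_{m:\,w_T^m\le k}\varphi_T^m(\lambda),\qquad B_T(\cdot,k)=\operatorname{cav}A_T(\cdot,k).$$

For $t<T$, put

$$A_t(\lambda,k)=\max_{m,\mu}\big[\varphi_t^m(\lambda)-H_t(\mu-\lambda)+A_{t+1}(\mu,k-w_t^m)\big],\tag{1}$$

$$B_t(\cdot,k)=\operatorname{cav}\Big(\lambda\mapsto\max_{m,\mu}\big[\varphi_t^m(\lambda)-H_t(\mu-\lambda)+B_{t+1}(\mu,k-w_t^m)\big]\Big),\tag{2}$$

where the maxima are over $w_t^m\le k$ and $|\mu|\le L$.

**Proposition 1.** *The value of $R$ is $\max_\lambda[A_1(\lambda,\Gamma)-\lambda e_0]$, and $V_t(e,k)=\max_\lambda[B_t(\lambda,k)-\lambda e]$.*

*Proof.* Before the change made in period $T$, we have $c_t^m(u)=\max_\lambda[\varphi_t^m(\lambda)+\lambda u]$. Substitute $u_t=e_t-e_{t-1}$. Stocks and prices range over compact intervals, so the minimax theorem applies. The optimal cost of scenario $m$ is thus

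$$\max_{\lambda_1,\dots,\lambda_T}\Big[-\lambda_1e_0+\sum_{t=1}^T\varphi_t^{m_t}(\lambda_t)-\sum_{t=1}^{T-1}H_t(\lambda_{t+1}-\lambda_t)\Big].$$

Recursion (1) maximizes this over $\mathcal U$.

For $MS$, use backward induction. As $B_{t+1}$ is concave, the minimum over $e_t$ can be exchanged with the maximum over $(\lambda,\mu)$. This gives the bracket of (2) minus $\lambda e$. Taking the concave envelope does not change the maximum. □

The algorithm computes the continuous piecewise linear functions (1) or (2) explicitly. It remains to bound their numbers of pieces.

The *anchors* of period $t$ are $\pm L$ and the breakpoints of the functions $\varphi_t^m$. There are $O(n)$ anchors in all, and the $H_t$ have at most $n$ breakpoints in all.

A *path* on a window $[s,t]$ is a sequence of entries $(\lambda_j,m_j)$, $s\le j\le t$, with $|\lambda_j|\le L$ and total weight at most $\Gamma$. Its *increments* are $z_j=\lambda_{j+1}-\lambda_j$, and its *score* is

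$$\sum_{j=s}^t\varphi_j^{m_j}(\lambda_j)-\sum_{j=s}^{t-1}H_j(z_j).$$

Of two paths on the same window, the *better* one has the greater score. In case of a tie, it is the one whose sequence $(\lambda_s,m_s,\lambda_{s+1},m_{s+1},\dots)$ is lexicographically smaller. The periods $s<j<t$ are called *interior*.

- A path is *stable* if no path with the same window, first entry, last entry and total weight is better.
- A path is *rigid* if each $z_j$ is a breakpoint of $H_j$ and no interior price is an anchor of its period.
- A *block* is a stable rigid path.

Every subpath of a stable path is stable, so every subpath of a block is a block. The *shape* of a path consists of its window, its modes and its increments. We write $P(y)$ for the path of shape $P$ whose first price is $y$. Let $K$ be the number of shapes of blocks.

**Proposition 2.** *Each function $A_t(\cdot,k)$ and $B_t(\cdot,k)$ has $(nK)^{O(1)}$ pieces. Their coefficients have length polynomial in $N$ and in the length of the data.*

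The complete proof is in Annex 1. Its idea is that a run of prices which meets no anchor can be translated, so that the prices which matter are joined to anchors by blocks.

**Proposition 3.** $K\le(nN)^{O(\log N\,\log^2n)}$.

This is proved in Section 5.

*Proof of Theorem 1.* For one mode and one piece of the next value function, the maximum over $\mu$ in (1) or (2) is a concave function with $O(n)$ pieces, obtained by merging slopes. Upper envelopes and concave envelopes take time polynomial in the number of pieces. There are $TN$ functions to compute, so Propositions 1 to 3 give the bound. A worst scenario is recovered by backtracking in (1). □

## 5 Counting the shapes

### 5.1 Paths which follow a fixed rule

A *rule* $r$ consists of step functions $r_j:[-L,L]\to M_j$, for $j=1,\dots,T$. Its *size* is the total number of their intervals of constancy, where a single point counts as an interval. A path *follows* $r$ if $m_j=r_j(\lambda_j)$ in every interior period.

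We need a weaker form of stability, which is easier to describe. Let $\mathcal C$ be a set of shapes and $\pi$ a path on $[s,t]$. An *exchange* selects $s<a\le b<t$ and a shape $P'\in\mathcal C$ on $[s,t]$. It replaces the entries of $\pi$ on $[a,b]$ by a path of the same weight which has the modes and increments of $P'$ on $[a,b]$.

We call $\pi$ *$\mathcal C$-stable* if its shape is in $\mathcal C$ and no exchange makes it better. A stable path whose shape is in $\mathcal C$ is $\mathcal C$-stable.

**Proposition 4.** *For any $\mathcal C$ and any rule of size $Q$, the rigid $\mathcal C$-stable paths which follow the rule have $(nNQ)^{O(1)}$ shapes. The bound does not depend on $\mathcal C$.*

*Proof.* Fix the window $[s,t]$. Below, $\pi$ and $\pi'$ denote two such paths.

*Step 1: two paths cannot cross twice with equal weights in between.* Say that they cross at $(j,j+1)$ if $(\lambda_j-\lambda'_j)(\lambda_{j+1}-\lambda'_{j+1})\le0$. Suppose that they cross at $(a-1,a)$ and at $(b,b+1)$, where $a\le b$. Suppose also that their restrictions to $[a,b]$ are different and have the same weight.

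Swap these restrictions. The sum of the $\varphi$ terms is unchanged. At each crossing, the two new increments lie between the two old ones and have the same sum. By convexity, the sum of the two scores does not decrease. Neither score can increase, so both are unchanged. But one of the new paths is lexicographically smaller than the path it comes from, a contradiction.

*Step 2: counting the positions of the prices.* In each interior period, refine the intervals of the rule so that each anchor forms an interval by itself. Put a *cut* between consecutive intervals. Number the cuts $1,\dots,q$ by period, and upwards within a period. Then $q\le Q+O(n)$.

The *word* of a path has one bit for each cut, equal to 1 if the price is above the cut. It determines the interior intervals and modes. For $i\le i'$, let $X(i,i')$ count the subwords on bits $i,\dots,i'-1$ which occur with both values of bit $i'$. Thus $X(i',i')\le1$, and the number of words is at most $1+\sum_{i'}X(1,i')$.

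For $i<i'$, call a subword on bits $i+1,\dots,i'-1$ *special* if it occurs with all four values of the pair of bits $(i,i')$. If there are $Y(i,i')$ special subwords, then

$$X(i,i')\le X(i+1,i')+Y(i,i').\tag{3}$$

We claim that $Y(i,i')\le N$. Let $j$ and $j'$ be the periods of the cuts $i$ and $i'$. A special subword occurs with the pair $(0,1)$. Hence $j<j'$, its bits in period $j$ are all 0, and its bits in period $j'$ are all 1.

Suppose that two distinct special subwords give the same total weight to the periods strictly between $j$ and $j'$. Let $f$ and $l$ be the first and last periods where they differ. The subwords determine the signs of $\lambda_f-\lambda'_f$ and $\lambda_l-\lambda'_l$, which are nonzero. Since both subwords are special, we can choose paths realizing them so that

$$(\lambda_j-\lambda'_j)(\lambda_f-\lambda'_f)<0,\qquad(\lambda_l-\lambda'_l)(\lambda_{j'}-\lambda'_{j'})<0.$$

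These paths cross at $(a-1,a)$ and at $(b,b+1)$, for some $j<a\le f$ and $l\le b<j'$. Their modes agree in the periods strictly between $j$ and $j'$ outside $[f,l]$. Their weights on $[a,b]$ are therefore equal, contrary to Step 1.

So distinct special subwords have distinct weights, which proves the claim. By (3), there are at most $1+q+q^2N$ words.

*Step 3: counting the increments.* Let $\pi$ and $\pi'$ have the same word. Suppose that $z_{a-1}<z'_{a-1}$ and $z_b>z'_b$ for some $a\le b$. On $[a,b]$, raise the prices of $\pi$ by a small $\varepsilon$ and lower those of $\pi'$ by $\varepsilon$. Both operations are exchanges, each using the path's own shape.

In each period of $[a,b]$, the two modes agree and the two prices lie strictly between the same consecutive anchors. So the changes of the $\varphi$ terms cancel. The sum of the $H$ terms does not increase, by convexity. As in Step 1, both scores are unchanged. The lowered path is then better than $\pi'$, a contradiction.

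The increment vectors of the paths with a given word thus form a chain for the componentwise order, and there are at most $n+1$ of them. Finally, there are at most $T^2$ windows and at most $n^2$ choices of the two end modes. □

### 5.2 Rules with few parameters

A *face* of an arrangement of hyperplanes is a maximal nonempty set on which each defining affine function has a constant sign: positive, negative or zero. We use two standard facts.

- **(F1)** An arrangement of $M$ hyperplanes in $\mathbb R^p$ has at most $(2M+1)^p$ faces.
- **(F2)** Project a union of faces of an arrangement of $M$ hyperplanes along one coordinate. The result is a union of faces of an arrangement of at most $M^2$ hyperplanes.

The second fact is Fourier–Motzkin elimination.

**Proposition 5.** *There are rules $r^{\chi,\theta}$, indexed by a code $\chi$ from a set of size $n^{O(\log^2N\log n)}$ and by a vector $\theta\in\mathbb R^p$ with $p=O(\log N\log n)$, such that:*

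*(i) every stable path follows one of them;*

*(ii) for each $\chi$ and $j$, the map $(\theta,\lambda)\mapsto r_j^{\chi,\theta}(\lambda)$ is constant on the faces of an arrangement of $(nN)^{O(1)}$ hyperplanes.*

*Proof.* Fix a stable path and let $J$ be its set of interior periods. If $J$ is empty, the path follows every rule, so assume that it is not.

*Step 1: tables.* For $I\subseteq J$, an assignment $f$ of modes to $I$ has the value $\sum_{i\in I}\varphi_i^{f_i}(\lambda_i)$. For each attainable weight $k\le\Gamma$, select the assignment of weight exactly $k$ with the greatest value. In case of a tie, select the lexicographically smallest. The selected assignments form the *table* $\mathcal F(I)$, and $|\mathcal F(I)|\le N$.

By stability, the true modes of the path on $I$ belong to $\mathcal F(I)$. Similarly, the restriction to $I$ of a member of $\mathcal F(I\cup\{j\})$ belongs to $\mathcal F(I)$. So $\mathcal F(I\cup\{j\})$ can be obtained by making the selection within $\mathcal F(I)\times M_j$.

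*Step 2: ordering a table.* Call two assignments *$j$-neighbours* if they differ exactly in period $j$. If each member of a nonempty set has neighbours in the set for at least $g$ periods, the set has at least $2^g$ members. To see this, split the set according to a nonconstant coordinate and apply induction, with $g-1$, to two of the classes.

Hence every nonempty set of at most $N$ assignments has a member with neighbours for at most $\log N$ periods. Remove the lexicographically first such member, and repeat. This defines an order which depends only on the set. In this order, each member has a *later* $j$-neighbour for at most $\log N$ periods $j$.

*Step 3: predicting a mode.* We predict $m_j$ from a sample $I$ as follows. If $j\in I$, return $m_j$. Otherwise, take the last member of $\mathcal F(I\cup\{j\})$ which agrees with the true modes on $I$, and return its mode in period $j$.

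A wrong prediction means that the true assignment has a later $j$-neighbour. Thus, for any $I'\subseteq J$, at most $\log N$ periods $j\in I'$ are wrongly predicted from $I'\setminus\{j\}$.

Let $\sigma=\lceil4\log N\rceil$, and draw $\sigma+1$ independent periods from any distribution on $J$. At most $\log N$ of the draws are wrongly predicted from the others, since a repeated period is always predicted correctly. By symmetry, the last draw is wrongly predicted with probability at most $1/4$. Consequently, for every distribution on $J$, some sample of at most $\sigma$ periods errs on a set of probability at most $1/4$.

*Step 4: voting.* Give each period of $J$ the mass 1, and perform $\kappa=\lceil6\log n\rceil$ rounds. In each round, choose a sample as in Step 3 for the distribution proportional to the masses. Then double the mass of each wrongly predicted period.

The final total mass is at most $n(5/4)^\kappa$. This is less than $2^{\kappa/2}$, because $(32/25)^3>2$. So every period of $J$ is predicted correctly in a strict majority of the rounds.

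*Step 5: encoding.* For each round, the code $\chi$ records:

- the sample $I$ and its true modes;
- for each $i\in I$, a closed interval between consecutive anchors which contains $\lambda_i$;
- the table $\mathcal F(I)$.

The vector $\theta$ lists the sampled prices, padded to length $p=\sigma\kappa$. On the recorded intervals, the values of the assignments are affine in $\theta$. We extend these affine functions to $\mathbb R^p$.

Given $I$ and the intervals, the table is determined by the signs of at most $n^{2\sigma}$ affine functions of at most $\sigma$ variables. By (F1), only $n^{O(\sigma^2)}$ tables can arise. So $n^{O(\sigma^2\kappa)}$ codes arise from all the stable paths.

For such a code and arbitrary $\theta$, $j$ and $\lambda$, define $r_j^{\chi,\theta}(\lambda)$ by the same procedure. In each round with $j\notin I$, make the selection within $\mathcal F(I)\times M_j$, using the recorded table, the affine values and $\varphi_j^m(\lambda)$. Predict as in Step 3, and take the strict majority over the rounds. Use the first mode whenever a prediction or a majority does not exist. Step 4 proves (i).

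The result depends only on the position of $\lambda$ among the anchors and on the pairwise comparisons within the sets $\mathcal F(I)\times M_j$. For each of the $O(n)$ intervals between anchors, there are at most $\kappa(nN)^2$ such comparisons, all affine in $(\theta,\lambda)$. This proves (ii). □

### 5.3 Doubling the windows

*Proof of Proposition 3.* Fix a code and omit it from the notation. By Proposition 5(ii), every rule $r^\theta$ has size $(nN)^{O(1)}$. Let $S=(nN)^{O(1)}$ exceed both the resulting bound of Proposition 4 and the number of shapes of rigid paths with $t-s\le1$. We prove the following statement by induction on $\ell$.

> There are $(nN)^{O(p\ell)}$ lists, each of at most $S$ shapes, such that for every $\theta$ one list contains the shapes of all blocks with $t-s\le2^\ell$ which follow $r^\theta$.

For $\ell=0$, one list suffices. Let $\mathcal L$ be a list of level $\ell$. Let $\mathcal C$ consist of $\mathcal L$ and of all shapes of weight at most $\Gamma$ obtained by gluing two members of $\mathcal L$ at a common end period and mode. Then $|\mathcal C|\le S+S^2$.

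For $P\in\mathcal C$, let $G(P)$ be the set of $y$ such that $P(y)$ is a rigid $\mathcal C$-stable path. We first show that $G(P)$ is a union of $(nN)^{O(1)}$ intervals.

Fix the data $P',a,b$ of an exchange, and let $y'$ be the new price in period $a$. In the plane $(y,y')$, the anchors and the breakpoints of $H_{a-1}$ and $H_b$ give $O(n)$ lines. On each face, feasibility is constant and the change of score is affine. Add the zero line of this change for each face, and the line on which the old and new prices of period $a$ coincide. Off this last line, its side decides the lexicographic comparison. On it, the comparison is constant.

The improving exchanges thus form a union of faces of an arrangement of $n^{O(1)}$ lines. Apply (F2) for each of the at most $|\mathcal C|T^2$ choices of $P',a,b$. Rigidity and the bounds on the prices add $O(n)$ endpoints. This proves the assertion on $G(P)$.

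Now define

$$\Theta(P)=\{\theta:\ P(y)\text{ follows }r^\theta\text{ for some }y\in G(P)\}.$$

Each price of $P(y)$ equals $y$ plus a constant. By Proposition 5(ii) and (F2), $\Theta(P)$ is a union of faces of an arrangement of $(nN)^{O(1)}$ hyperplanes. Superpose these arrangements for all $P\in\mathcal C$. By (F1), the list

$$\mathcal L_\theta=\{P\in\mathcal C:\ \theta\in\Theta(P)\}$$

takes $(nN)^{O(p)}$ values as $\theta$ varies. By Proposition 4, each of them has at most $S$ members. In particular, the constants do not grow with $\ell$. These values, for all $\mathcal L$, are the lists of level $\ell+1$.

To check the statement, take $\theta$ and a list $\mathcal L$ which serves it at level $\ell$. Consider a block with $t-s\le2^{\ell+1}$ which follows $r^\theta$. Either its shape is in $\mathcal L$, or it splits at its middle period into two blocks whose shapes are in $\mathcal L$. Its shape is therefore in $\mathcal C$. Being stable, the block is $\mathcal C$-stable, so its shape is in $\mathcal L_\theta$. The induction is complete.

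Take $\ell=\lceil\log n\rceil$ and sum over the codes. Proposition 5(i) gives

$$K\le n^{O(\log^2N\log n)}\,(nN)^{O(p\log n)}\,S\le(nN)^{O(\log N\log^2n)}.\qquad\square$$

## 6 Solving the robust problem

Let the design $x$ range over a rational polytope, with some coordinates required to be integer. Suppose that the costs $c_t^m(u;x)$ and $h_t(e;x)$ are maxima of affine functions of $(u,x)$ and of $(e,x)$, with $n$ functions in all. Suppose also that the stock intervals are nonempty and that their ends are affine in $x$. The robust sizing problem is

$$RP:\qquad\min_x\ Cx+v(R(x)),$$

where $v(R(x))$ is the value of the recourse problem. In [8] there are three integer variables, which count the wind turbines, the panels and the battery elements.

**Corollary 2.** *For any fixed number of integer variables, $RP$ can be solved exactly within a time bound of the form given in Theorem 1.*

*Proof.* We use the following results of [11, Sections 6.4 and 6.7], for rational polyhedra defined by inequalities of bounded encoding length. Separation and linear optimization reduce to each other in polynomial time. In fixed dimension, integer feasibility can be decided with polynomially many calls to a separation oracle.

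For each scenario, the operating problem is a linear program whose right-hand side is affine in $x$. The basic dual solutions of these programs define the polyhedron $\{(x,z):z\ge v(R(x))\}$ by inequalities of polynomial length. To separate a point, find a worst scenario by Theorem 1 and take an optimal basic dual solution for it.

This solves the continuous case. It also provides a separation oracle for the projection of any level set of the objective onto the integer coordinates. The optimal value has polynomial encoding length, so bisection on the level completes the proof. □

## 7 Other definitions of uncertainty

Section 5 uses repeatedly that budget can be moved between any two periods. This fails for the sliding time window constraints of [8, Section 8.1] and for the nested budgets of [6]. With stock-dependent costs, the complexity then changes. Let $\delta_t\in\{0,1\}$ indicate a deviation of the demand in period $t$.

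**Proposition 6.** *Problem $R$ is NP-hard if $\mathcal U$ is replaced by either of the sets*

$$\{\delta:\ \delta_t+\delta_{t+1}\le1\ \text{ for all }t<T\},\qquad\Big\{\delta:\ \sum_{s\le t}\delta_s\le\Gamma_t\ \text{ for all }t\Big\},$$

*where the integers $\Gamma_t$ are data. This holds even if each cost function has at most two pieces.*

The proof is in Annex 2.

## 8 Conclusion

For one storage, convex piecewise linear costs and polynomially many budget states, exact dynamic programming takes quasi-polynomial time in both the two-stage and the multistage model. Under ETH, no polynomial algorithm covers this class.

The exponent lies between $\log n$ and $\log^3n$, up to constant factors, and we have not closed this gap. The lower bound uses stock-dependent costs together with either unequal weights or logarithmically many budgets. It leaves open whether a single budget with unit weights admits a polynomial algorithm for all convex piecewise linear costs. Integer recourse is not covered.

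## Annex 1. Proof of Proposition 2

Let $Z_t$ be the set of first prices of the blocks which start in period $t$ and end at an anchor. Blocks of one period are allowed, so $Z_t$ contains the anchors of period $t$. Such a block is determined by its shape and its last price. Hence $|Z_t|=O(nK)$.

**The functions $A_t$.** Fix $\lambda$ and $k$. Take the best path on $[t,T]$ with first price $\lambda$ and weight at most $k$. It exists by compactness, it is stable, and its score is $A_t(\lambda,k)$.

Let $b\ge t$ be maximal such that $z_t,\dots,z_{b-1}$ are breakpoints and none of $\lambda_{t+1},\dots,\lambda_b$ is an anchor. The subpath on $[t,b]$ is a block. Let $P$ be its shape.

If $b<T$, we claim that $\lambda_{b+1}\in Z_{b+1}$. This is clear if $\lambda_{b+1}$ is an anchor. Otherwise $z_b$ is not a breakpoint. Let $[b+1,b']$ be the maximal window starting at $b+1$ on which all increments are breakpoints. If it contained no anchor, translating its prices slightly would change the score affinely. By optimality this change would be zero, and a downward translation would give a better path. So the window contains an anchor, and the first one ends a block starting at $b+1$. This proves the claim.

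It follows that, for some $\mu\in Z_{b+1}$,

$$A_t(\lambda,k)=\operatorname{score}P(\lambda)-H_b(\mu-\lambda_b)+A_{b+1}(\mu,k-w(P)).\tag{4}$$

Here $w(P)$ is the weight of $P$, and the last two terms are omitted if $b=T$. For fixed $P$ and $\mu$, the right-hand side has $O(n)$ pieces in $\lambda$. The graph of the continuous function $A_t(\cdot,k)$ is thus covered by $(nK)^{O(1)}$ lines. Its breakpoints are intersections of these lines, so it has $(nK)^{O(1)}$ pieces.

The price $\mu$ is an anchor minus a sum of breakpoints. The last term of (4) is the value of the linear program associated with one scenario. Hence the coefficients of these lines have polynomial length.

**The functions $B_t$.** Call $\pm L$ and the breakpoints of $B_t(\cdot,k)$ its *vertices*. At a vertex, the concave envelope coincides with the function from which it is formed. We show that every vertex belongs to $Z_t$.

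Let $\lambda$ be a vertex which is not an anchor, and let $m$ be the first mode attaining the maximum at $\lambda$. The concave function associated with $m$ lies below $B_t(\cdot,k)$ and touches it at $\lambda$. So it also has a breakpoint there. Since $\varphi_t^m$ is affine near $\lambda$, we have $t<T$, and the concave function

$$\psi(y)=\max_\mu\,[B_{t+1}(\mu,k')-H_t(\mu-y)],\qquad k'=k-w_t^m,$$

has a breakpoint at $\lambda$. Its supergradients at $\lambda$ form a nondegenerate interval $\Xi$.

Let $\mu$ be any maximizer for $y=\lambda$. For all $\xi\in\Xi$, $|\mu'|\le L$ and $z'\in\mathbb R$,

$$B_{t+1}(\mu',k')-H_t(z')\le\psi(\lambda)+\xi(\mu'-z'-\lambda),$$

with equality at $(\mu',z')=(\mu,\mu-\lambda)$. So, for every $\xi\in\Xi$, the point $\mu$ maximizes $B_{t+1}(\mu',k')-\xi\mu'$, and $\mu-\lambda$ maximizes $\xi z'-H_t(z')$. It follows that $\mu$ is unique, that it is a vertex of $B_{t+1}(\cdot,k')$, and that $\mu-\lambda$ is a breakpoint of $H_t$.

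Repeat this construction until an anchor is reached, and give the last entry a mode of weight 0. We obtain a rigid path $\pi$. It remains to show that $\pi$ is stable.

Let $\pi'$ have the same end entries and weight, and let $k'_j$ be its remaining budgets. By (2),

$$B_j(\lambda'_j,k'_j)\ge\varphi_j^{m'_j}(\lambda'_j)-H_j(z'_j)+B_{j+1}(\lambda'_{j+1},k'_{j+1}).$$

Along $\pi$ these inequalities are equalities. Summing them shows that $\pi'$ does not have a greater score.

If the scores are equal, all the inequalities are tight along $\pi'$. Consider the first difference between the two paths. It cannot be a price, by the uniqueness of $\mu$. If it is a mode, that of $\pi$ is smaller, by the choice of $m$. So $\pi$ is a block and $\lambda\in Z_t$.

It remains to bound the lengths. Let $D$ be a common denominator, of polynomial length, of $L$ and of the slopes, intercepts and breakpoints of all $\varphi_t^m$ and $H_t$. All vertices are multiples of $1/D$.

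At a vertex which is not an anchor, the value is a vertex value of the next period plus a multiple of $1/D^2$. At a vertex which is an anchor, with $t<T$, a maximizer $\mu$ can be chosen among the multiples of $1/D$. Then $B_{t+1}(\mu,k')$ is an interpolation of two vertex values, which introduces one integer factor at most $2LD$ in the denominator.

There are $O(nN)$ anchor vertices over all $t$ and $k$. By backward induction, $D^2$ times the product of their factors is a common denominator of all vertex values. The values themselves are bounded by the sum of the maxima of the $|\varphi_t^m|$ on $[-L,L]$ and of the $|H_t|$ on $[-2L,2L]$. □

## Annex 2. Proofs of the lower bounds

We use one construction. Its input consists of a target $\tau$ and of $q$ lists of nonnegative integers $\alpha_{j,1}\le\dots\le\alpha_{j,\nu}$, for $j=1,\dots,q$. The question is whether one number can be chosen from each list so that the sum is $\tau$.

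Let $D=1+\sum_j\alpha_{j,\nu}$. Create $q$ consecutive groups of $\nu$ periods. A deviation in period $t=(j,i)$ is an extra demand $\Delta_t=D+\alpha_{j,i}$. Put $X_t=\sum_{s\le t}\Delta_s\delta_s$, and charge the following costs:

- in period $(j,i)$ with $i<\nu$, the cost $2(\alpha_{j,i+1}-\alpha_{j,i})(X_t-jD)^+$;
- in period $(j,\nu)$, the cost $-2\alpha_{j,\nu}(X_t-jD)$;
- for a deviation in period $(j,i)$, the cost $\alpha_{j,i}^2+2\tau\alpha_{j,i}+M\rho_j$.

The positive integers $M$ and $\rho_j$ are specified below. Since $\delta_t=(X_t-X_{t-1})/\Delta_t$, the costs of the third kind are linear in $X$. The total is therefore $\sum_th_t(-X_t)$, where each $h_t$ is convex with at most two pieces.

Take $e_0=0$, the stock interval $[-\sum_t\Delta_t,\,0]$, and the operating cost $L|u+\Delta_t\delta_t|$. Here $L$ exceeds the sum of the Lipschitz constants of the $h_t$. Then $u_t=-\Delta_t\delta_t$ is optimal in every scenario and needs no foresight. So $e_t=-X_t$, and $R$ and $MS$ have the same value.

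Suppose that each group contains exactly one deviation. Let $\alpha_j$ be the number chosen in group $j$, and let $S_j=\alpha_1+\dots+\alpha_j$. In group $j$, the quantity $X_t-jD$ is negative before the deviation and equals $S_j$ from then on. The costs of the first two kinds telescope to $-2\alpha_jS_j$. As $2\sum_j\alpha_jS_j=S_q^2+\sum_j\alpha_j^2$, the total cost is

$$M\sum_j\rho_j+\tau^2-(S_q-\tau)^2.\tag{5}$$

Let $n_j$ be the number of deviations in group $j$. In each application we shall verify the following property.

> $(*)$ Every choice of one deviation per group is a scenario, and all other scenarios have $\sum_j\rho_jn_j<\sum_j\rho_j$.

Take $M$ larger than twice the absolute value of the sum of the other costs, for every $\delta\in\{0,1\}^T$. A value polynomial in $T$, $D$ and $\tau$ suffices. By $(*)$ and (5), the worst-case cost equals $M\sum_j\rho_j+\tau^2$ if and only if the answer to the question is yes.

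*Proof of Theorem 2.* By the sparsification lemma [16], ETH excludes time $2^{o(v+c)}$ for 3-SAT with $v$ variables and $c$ clauses. The textbook reduction to Subset Sum produces $O(v+c)$ integers of $O(v+c)$ bits. After padding with zeros, ETH therefore excludes time $2^{o(q^2)}$ for Subset Sum with $q^2$ integers of $O(q^2)$ bits.

As in the usual reduction to $k$-SUM, split these integers into $q$ sets of $q$, and list the $\nu=2^q$ subset sums of each set. Then $T=q2^q$, and all numbers in the construction have $O(\log^2T)$ bits. An algorithm running in time $T^{o(\log T)}$ would take time $2^{o(q^2)}$. It remains to obtain $(*)$.

For (b), give each group its own budget, equal to 1, and take $\rho_j=1$.

For (a), give each deviation in group $j$ the weight $\rho_j=2^q+2^{j-1}$, and put

$$\Gamma=\sum_j\rho_j=(q+1)2^q-1\le2T.$$

Suppose that $\sum_j\rho_jn_j=\Gamma$. Then $\sum_jn_j\le q$ and $\sum_jn_j2^{j-1}\equiv-1\pmod{2^q}$. This last sum has at least $q$ binary digits equal to 1, and it is a sum of at most $q$ powers of two. So there are exactly $q$ powers and they are distinct, which means that $n_j=1$ for every $j$. □

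*Proof of Proposition 6.* Given a Subset Sum instance $a_1,\dots,a_q,\tau$, use the lists $(0,a_j)$. The construction now has polynomial size.

For sliding windows, insert between consecutive groups an idle period, in which a deviation has no effect, and take $\rho_j=1$. Each group contains at most one deviation, so $(*)$ holds.

For nested budgets, take $\Gamma_t=j$ in group $j$, and $\rho_j=q+1-j$. Then

$$\sum_j\rho_jn_j=\sum_j(n_1+\dots+n_j)\le\sum_jj,$$

with equality only if every $n_j$ is 1. Again $(*)$ holds. □
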